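# Finite-sample theory of penalized splines: O-splines with design-adapted knots are within a factor two of minimax over Sobolev balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized splines are known to attain the optimal $L_2$ rate for regular designs as the sample size grows. We prove a finite-sample statement with an absolute constant. Consider O-splines of order $2q$ with a $q$th derivative penalty, Gaussian errors, and squared error averaged over the design points. For every $q$ and every design with more than $q$ distinct points, an explicit choice of knots and smoothing parameter has maximum risk over a Sobolev ball of order $q$ at most twice the minimax risk for that design. The choice uses the design and the ratio of the noise level to the radius of the ball. Neither classical limit of penalized splines has this property. Regression splines can lose a factor larger than 3, and the worst loss of optimally tuned smoothing splines over designs of size $n$ has exact order $(\log n)^{1/3}$. For a random design from any distribution $Q$ with more than $q$ support points, the factor is at most $2+o_P(1)$ for the $L_2(Q)$ risk given the design.

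**MSC 2020 subject classifications:** 62G08, 62C20, 41A15.

**Keywords and phrases:** Nonparametric regression, penalized splines, minimax risk, arbitrary design, knot placement, total positivity.

## 1. Introduction

Penalized splines combine a spline basis of moderate dimension with a roughness penalty. The common versions are O-splines [15], P-splines [11] and T-splines [18]. Extending [7], Xiao [20, Theorem 5.1] treated the three together. For $K$ basis functions of order $m$, a penalty of order $q$ and $f\in\mathcal C^p$ with $q\le p\le m$, that theorem gives

$$\mathbb E\|\hat f-f\|_{L_2}^2=O(K^{-2m})+o(K^{-2p})+O\{\min(\lambda^2K^{2q},\lambda)\}+O\{n^{-1}\min(K,\lambda^{-1/(2q)})\}.\tag{1.1}$$

The optimal rate is therefore reached in two scenarios, one resembling regression splines and the other smoothing splines. Huang and Su [13] extended such rates to further combinations of $(m,p,q)$ and to concave likelihoods. Xiao and Nan [21] obtained the optimal uniform rate.

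These results are asymptotic, leave the constants unspecified, and require a regular design. They do not say how far a penalized spline is from the best estimator for the design at hand. For a design with clusters or gaps, the minimax risk can be much smaller than the usual rate.

Finite-sample guarantees are available for estimators built from the Demmler–Reinsch eigenbasis [9]. The shrinkage estimator of Pinsker [17] and Speckman [19] is minimax among linear estimators. Donoho, Liu and MacGibbon [10] showed that it is within a factor 1.25 of minimax, and that the best truncated series is within 4.44. Amini [2] showed that spectral truncation can lower the maximum risk of kernel ridge regression, and P. Bach [4] studied truncated Demmler–Reinsch smoothers. These estimators are not penalized splines in the usual sense, with a few local basis functions and a banded penalty. For cubic smoothing splines and regular designs, the asymptotic loss against Speckman's estimator is about 8% [6].

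We show that an ordinary O-spline is within a factor two of minimax for every design and sample size. As far as we know, this is the first such guarantee for penalized splines. Table 1 summarizes the results.

**Table 1.** *Ratio of the maximum risk of the best tuned estimator to the minimax risk, over a Sobolev ball of order $q$ with Gaussian errors and loss at the design points. The ratio is taken in the worst case over designs and noise levels.*

| Estimator | Worst ratio | Result |
|---|---|---|
| O-splines of order $2q$ | at most $2$ | Theorem 5.2 |
| O-splines of order $m>q$, T-splines of order $m=q$ | at most $10m$ | Theorem 5.3 |
| Regression splines, any order and knots | more than $3$ | Theorem 6.1 |
| Smoothing splines | of exact order $(\log n)^{1/3}$ | Theorem 6.2 |

The factor two rests on three steps.

- The zeros of one Demmler–Reinsch function are optimal interpolation points for any design (Proposition 3.1). Melkman and Micchelli [14] discovered this principle for Lebesgue measure. We prove the version for an empirical measure.
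- The approximation bias and the shrinkage bias do not add. Up to an explicit threshold, the penalty leaves the bound on the maximum bias unchanged (Theorem 5.1).
- Averaging over the resolution of the knots compares the resulting risk bound with Pinsker's formula (Theorem 5.2).

The tuning depends on the ratio of the noise level to the radius of the ball. We do not study data-driven tuning or P-splines, and we do not claim that the constant two is best possible.

Section 2 defines the estimators and the benchmark. Section 3 treats spline approximation, and Section 4 the eigenvalues of the penalty. Section 5 contains the main results. Section 6 examines the two limiting scenarios, and Section 7 the integrated risk. Proofs are in Section 8, with technical lemmas in Appendix A.

We write $H^q$ for the Sobolev space on $[0,1]$ and $|g|_q=\|g^{(q)}\|_{L_2}$. The polynomials of degree less than $q$ form the space $\Pi$. The empirical distribution of the design is $Q_n$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ are the inner product and norm of $L_2(Q_n)$. For self-adjoint operators, $A\le B$ means that $B-A$ is positive semidefinite. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$.

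## 2. Penalized splines

Let $y_i=f(x_i)+e_i$, $i=1,\dots,n$, with $x_i\in[0,1]$, and fix an integer $q\ge1$. Ties in the design are allowed. The following is assumed throughout.

**Assumption 1.** *The design has $d>q$ distinct points $z_1<\dots<z_d$, with $Q_n$-masses $w_1,\dots,w_d$. The errors are uncorrelated, with mean zero and variance $\sigma^2>0$.*

We put $v=\sigma^2/n$.

### 2.1. The estimators

Let $\mathcal S(m,\underline t)$ be the splines of order $m$ with simple knots $\underline t=\{0=t_0<\dots<t_{K_0+1}=1\}$. Its dimension is $K=K_0+m$. For $m>q$ and $\lambda>0$, the O-spline is

$$\hat f=\arg\min_{s\in\mathcal S(m,\underline t)}\Big[\frac1n\sum_{i=1}^n\{y_i-s(x_i)\}^2+\lambda|s|_q^2\Big].\tag{2.1}$$

Except in Theorem 5.3 we take $m=2q$. This includes the standard cubic spline with a second derivative penalty.

The T-spline of order $m=q$ penalizes instead the sum of squared coefficients of the truncated powers $(x-t_k)_+^{q-1}$. A regression spline has $\lambda=0$. The smoothing spline $\hat f_S$ minimizes (2.1) over all of $H^q$.

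### 2.2. The Demmler–Reinsch basis

The least value of $|g|_q^2$ over interpolants $g$ of given values on the design is a quadratic form on $L_2(Q_n)$ with null space $\Pi$. Diagonalizing it gives numbers $\gamma_1\ge\dots\ge\gamma_{d-q}>0$ and natural splines $\phi_1,\dots,\phi_{d-q}$. These form an orthonormal basis of the orthogonal complement $\mathcal V_0$ of $\Pi$ in $L_2(Q_n)$, and

$$\langle\phi_j,g\rangle_n=\gamma_j\int_0^1\phi_j^{(q)}g^{(q)},\qquad g\in H^q.\tag{2.2}$$

Set $\gamma_j=0$ for $j>d-q$, and let $N(\delta)=\#\{j:\gamma_j>\delta\}$. The smoothing spline preserves $\Pi$ and multiplies the coefficient of $\phi_j$ by $\gamma_j/(\gamma_j+\lambda)$.

### 2.3. The minimax benchmark

For $L>0$, let $\mathcal F=\{f\in H^q:|f|_q\le L\}$ and

$$\mathcal R(\tilde f)=\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_n^2.$$

Let $R^*$ be the infimum of $\mathcal R(\tilde f)$ over all estimators when the errors are independent $N(0,\sigma^2)$. On the design, $\mathcal F$ consists of the functions $p+\sum\theta_j\phi_j$ with $p\in\Pi$ and $\sum\theta_j^2/\gamma_j\le L^2$. Define

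$$P(\delta)=L^2\delta+v\Big\{q+\sum_{j\le d-q}\big(1-\sqrt{\delta/\gamma_j}\big)_+^2\Big\},\qquad R_{\rm lin}=\min_{\delta\ge0}P(\delta)=P(\delta_0).$$

This is the linear minimax risk [17, 19]. The next lemma is a consequence of [10].

**Lemma 2.1.** *We have $\delta_0>0$ and $\frac45R_{\rm lin}\le R^*\le R_{\rm lin}$.*

## 3. Spline approximation

For a knot set with at least $q$ points, define

$$\delta(\underline t)=\sup\{\|g\|_n^2:\ g\in H^q,\ g=0\text{ on }\underline t,\ |g|_q\le1\}.$$

Define self-adjoint operators $T$ and $T_{\underline t}$ on $\mathcal V_0$ by

$$\langle u,Tu\rangle_n=\sup_{g\in H^q,\,|g|_q\le1}\langle g,u\rangle_n^2,\qquad \langle u,T_{\underline t}u\rangle_n=\sup_{s\in\mathcal S(2q,\underline t),\,|s|_q\le1}\langle s,u\rangle_n^2.$$

Then $T\phi_j=\gamma_j\phi_j$.

**Lemma 3.1.** *We have $0\le T-T_{\underline t}\le\delta(\underline t)I$.*

We now choose the knots. Fix $\delta>0$ and let $N=N(\delta)$. If $N=d-q$, let $\xi(\delta)=\{z_1,\dots,z_d\}$. Otherwise let $\xi(\delta)$ consist of

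- the design points at which $\phi_{N+1}$ vanishes, and
- one zero of $\phi_{N+1}$ in each interval $(z_i,z_{i+1})$ with $\phi_{N+1}(z_i)\phi_{N+1}(z_{i+1})<0$.

**Proposition 3.1.** *The set $\xi(\delta)$ has exactly $q+N$ points. Every $g\in H^q$ that vanishes on it satisfies*

$$\|g\|_n^2\le\gamma_{N+1}|g|_q^2\le\delta|g|_q^2.$$

**Remark 3.1.** No $q+N$ linear constraints give a constant below $\gamma_{N+1}$, because they have a nonzero solution in $\Pi+\operatorname{span}(\phi_1,\dots,\phi_{N+1})$. The number of sign changes of $\phi_{N+1}$ goes back to [9]. We rederive it because we also need to control its zero values.

## 4. Properties of the penalty

The first lemma is a bound of Birman–Solomyak type [5].

**Lemma 4.1.** *For every design and integer $k\ge1$, $N(k^{-2q})\le2qk$.*

For a block $B$ of consecutive design points, let $\gamma(B)$ be the supremum of $\min_{p\in\Pi}\sum_{z_i\in B}w_i\{g(z_i)-p(z_i)\}^2$ over $g\in H^q$ with $\int_{\operatorname{conv}B}(g^{(q)})^2\le1$.

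**Lemma 4.2.** *If $r$ disjoint blocks satisfy $\gamma(B)>\delta$, then $N(\delta)\ge r$.*

**Lemma 4.3.** *Let $\delta>0$, $N=N(\delta)$ and $r=q(q+N)$. Then*

$$\sum_{j>r}\gamma_j\le C\delta(q+N)(1+\log n).$$

**Lemma 4.4.** *Given $a_1\ge\dots\ge a_M>0$ and $\epsilon>0$, there are a design with $d=M+q$ and a number $b>0$ such that $|\gamma_j/(ba_j)-1|\le\epsilon$ for all $j\le M$.*

Thus the polynomial eigenvalue decay used in [20] can fail completely for a general design.

## 5. Finite-sample $L_2$ risk

Define

$$\Phi(\lambda,\delta)=\begin{cases}\delta,&\lambda\le2\delta,\\ \lambda^2/\{4(\lambda-\delta)\},&\lambda>2\delta.\end{cases}$$

**Theorem 5.1** (Arbitrary knots). *Let $\hat f$ be the O-spline of order $2q$ with $\lambda>0$ and at least $q$ knots, counting the endpoints. Let $\delta\ge\delta(\underline t)$. Then*

$$\mathcal R(\hat f)\le L^2\Phi(\lambda,\delta)+v\Big\{q+\sum_{j\le K-q}\Big(\frac{\gamma_j}{\gamma_j+\lambda}\Big)^2\Big\}.\tag{5.1}$$

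*Moreover, for every function $f$, the smoothing spline with the same $\lambda$ satisfies*

$$\mathbb E\|\hat f-f\|_n^2\le(1+\delta/\lambda)^2\,\mathbb E\|\hat f_S-f\|_n^2.\tag{5.2}$$

**Remark 5.1.** Take equally spaced knots and the design condition of [20]. Rolle's theorem on groups of $q$ knot intervals gives $\delta(\underline t)=O(K^{-2q})$. By Lemma 4.1, the bound (5.1) is then $O\{K^{-2q}+\lambda+n^{-1}\min(K,1+\lambda^{-1/(2q)})\}$. This is the two-scenario bound for smoothness $p=q$, uniformly over $\mathcal F$. The argument for (5.2) is familiar from low-rank kernel regression [1, 3].

For $\delta>0$, let $\hat f_\delta$ be the O-spline of order $2q$ with

$$\underline t=\{0,1\}\cup\xi(\delta),\qquad\lambda=\tfrac52\delta.$$

Put

$$U(\delta)=\frac{25}{24}L^2\delta+v\Big\{\frac{57}{49}q+\sum_{\gamma_j>\delta}\Big(\frac{\gamma_j}{\gamma_j+5\delta/2}\Big)^2\Big\}.$$

This function is lower semicontinuous and tends to infinity with $\delta$. It therefore has a minimizer $\delta^*$ over $\delta\ge v/(4L^2)$, which depends only on $q$, the design and $\sigma/L$. Write $\hat f^*=\hat f_{\delta^*}$.

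**Theorem 5.2** (Main theorem). *Under Assumption 1, for all $q$, $n$, $\sigma$ and $L$,*

$$\mathcal R(\hat f^*)\le U(\delta^*)\le\tfrac85R_{\rm lin}\le2R^*.$$

*The number of interior knots satisfies $K_0\le20R_{\rm lin}/v$.*

**Remark 5.2.** Lemma 4.1 gives $R_{\rm lin}\le L^2k^{-2q}+3qkv$ for every $k\ge1$. For fixed $\sigma$ and $L$, it follows that $\mathcal R(\hat f^*)=O(n^{-2q/(2q+1)})$ and $K_0=O(n^{1/(2q+1)})$, uniformly over all designs. When the design permits a smaller risk, $\hat f^*$ attains it up to the factor two.

**Remark 5.3.** Both $P$ and the maximum risk of a linear smoother are linear in $(L^2,\sigma^2)$ with nonnegative coefficients. If the value used for $\sigma/L$ is wrong by a factor $b\ge1$, the constant 2 is therefore replaced by at most $2b^2$.

Other orders are covered with a larger constant.

**Theorem 5.3** (Other orders). *For O-splines of any order $m>q$, and for T-splines of order $m=q$, there are knots and $\lambda>0$, depending on the design and $\sigma/L$, such that $\mathcal R(\hat f)\le8mR_{\rm lin}\le10mR^*$.*

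## 6. The two limiting scenarios

At the level of rates, the two scenarios in (1.1) are equally good for $p=q$. The next two results show that neither limit can replace the penalized spline in Theorem 5.2.

**Theorem 6.1** (Regression splines). *For every $q$ and $L$ there are a design and a value of $\sigma$ such that every least squares estimator on a nonrandom linear space has $\mathcal R>3R_{\rm lin}\ge3R^*$. This includes regression splines of any order with any knots.*

**Theorem 6.2** (Smoothing splines).

*(a) For all designs, $\sigma$ and $L$, we have $\inf_\lambda\mathcal R(\hat f_S)\le C(1+\log n)^{1/3}R^*$.*

*(b) For fixed $q,\sigma,L$ there is $c'>0$ such that, for every large $n$, some design of size $n$ has $\inf_\lambda\mathcal R(\hat f_S)\ge c'(\log n)^{1/3}R^*$.*

**Remark 6.1.** The smoothing spline is itself the O-spline of order $2q$ with a knot at every design point. Part (b) therefore shows that using too many knots can cost an unbounded factor, however $\lambda$ is chosen.

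## 7. Integrated risk and random designs

Let $Q$ be a distribution on $[0,1]$ and let $\|\cdot\|_Q$ be the norm of $L_2(Q)$. Define $\mathcal R_Q$ and $R_Q^*$ as in Section 2.3 with the loss $\|\cdot\|_Q^2$. Expectations are conditional on the design, and Assumption 1 on the errors holds conditionally. The estimator $\hat f^*$ is unchanged and does not use $Q$.

**Theorem 7.1.** *Fix $q,\sigma,L$ and let $n\to\infty$.*

*(a) Suppose that $Q$ has a density bounded away from zero and that the design is deterministic with $\sup_x|Q_n(x)-Q(x)|=o(n^{-1/(2q+1)})$. Then $\mathcal R_Q(\hat f^*)\le\{2+o(1)\}R_Q^*$.*

*(b) Suppose that the $x_i$ are independent draws from any distribution $Q$ with more than $q$ support points. Then $\mathcal R_Q(\hat f^*)\le\{2+o_P(1)\}R_Q^*$.*

**Remark 7.1.** The condition in (a) is the design condition of [20] at $K\asymp n^{1/(2q+1)}$. In (b), $Q$ may have atoms, gaps or a singular part.

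## 8. Proofs

The empirical coefficients of the errors in an orthonormal basis of $L_2(Q_n)$ have covariance $vI$. A self-adjoint smoother $A$ on $L_2(Q_n)$ therefore has risk

$$\|(I-A)f\|_n^2+v\operatorname{tr}A^2.\tag{8.1}$$

We use two forms of the min–max principle.

- **(M1)** If $\|g\|_n^2\le\delta|g|_q^2$ on a subspace of $H^q$ of codimension $r$, then $N(\delta)\le r$.
- **(M2)** If $\min_{p\in\Pi}\|g-p\|_n^2>\delta|g|_q^2$ for all nonzero $g$ in a subspace of dimension $r$, then $N(\delta)\ge r$.

We also use the following representation. For points $\tau_1<\dots<\tau_k$ with $k>q$, let $D$ be the $(k-q)\times k$ matrix of consecutive $q$th divided differences. Then $(Dg(\tau))_i=\int M_ig^{(q)}$, where $M_i$ is a positive multiple of the B-spline of order $q$ with knots $\tau_i,\dots,\tau_{i+q}$. Let $\Gamma$ be the Gram matrix of the $M_i$. The interpolant of a vector $u$ with least $|\cdot|_q$ has its $q$th derivative in the span of the $M_i$, and

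$$\min\{|g|_q^2:g(\tau)=u\}=u^T\Omega u,\qquad\Omega=D^T\Gamma^{-1}D.\tag{8.2}$$

### 8.1. Proof for Section 2

*Proof of Lemma 2.1.* We have $P'(\delta)\to-\infty$ as $\delta\downarrow0$, so $\delta_0>0$. Let $a_j=(1-\sqrt{\delta_0/\gamma_j})_+$. The smoother that preserves $\Pi$ and has weights $a_j$ has maximum risk at most $P(\delta_0)$. Hence $R^*\le R_{\rm lin}$.

Put $\rho_j^2=v(\sqrt{\gamma_j/\delta_0}-1)_+$. The equation $P'(\delta_0)=0$ says that $\sum\rho_j^2/\gamma_j=L^2$, or equivalently $L^2\delta_0=v\sum a_j(1-a_j)$. Thus $\mathcal F$ contains the rectangle $|\theta_j|\le\rho_j$ with an arbitrary polynomial part, and $R_{\rm lin}=v(q+\sum a_j)$.

For independent $N(\theta_j,v)$ observations, the minimax risk over a rectangle with half-sides $\rho_j$ is at least $\frac45\sum v\rho_j^2/(\rho_j^2+v)$ [10]. Here $\rho_j^2/(\rho_j^2+v)=a_j$. Letting the $q$ polynomial half-sides tend to infinity gives $R^*\ge\frac45R_{\rm lin}$. ∎

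### 8.2. Proofs for Section 3

*Proof of Lemma 3.1.* The inequality $T_{\underline t}\le T$ is immediate. Given $g\in H^q$, let $s$ be its interpolant on $\underline t$ with least $|\cdot|_q$. Then $s\in\mathcal S(2q,\underline t)$, and

$$|g|_q^2=|s|_q^2+|g-s|_q^2,\qquad\|g-s\|_n^2\le\delta(\underline t)|g-s|_q^2.\tag{8.3}$$

For $u\in\mathcal V_0$, the Cauchy–Schwarz inequality gives

$$|\langle g,u\rangle_n|\le|s|_q\langle u,T_{\underline t}u\rangle_n^{1/2}+|g-s|_q\,\delta(\underline t)^{1/2}\|u\|_n\le|g|_q\{\langle u,T_{\underline t}u\rangle_n+\delta(\underline t)\|u\|_n^2\}^{1/2}.$$

Take the supremum over $|g|_q\le1$. ∎

*Proof of Proposition 3.1.* The case $N=d-q$ is trivial. Otherwise write $\phi=\phi_{N+1}$, $\gamma=\gamma_{N+1}$ and $\xi=\xi(\delta)$. We use the notation and facts (T1)–(T4) of Appendix A.1.

*Step 1: the signs of $\phi$.* Use (8.2) with $\tau=(z_1,\dots,z_d)$. Let $u=(\phi(z_i))_i$, $W=\operatorname{diag}(w_i)$, $B=DW^{-1}D^T$ and $b=\Gamma^{-1}Du$. By (2.2),

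$$Wu=\gamma D^Tb,\qquad\Gamma^{-1}Bb=\gamma^{-1}b.\tag{8.4}$$

The same computation for each $\phi_j$ shows that the eigenvalues of $\Gamma^{-1}B$ are $1/\gamma_1,\dots,1/\gamma_{d-q}$.

The matrices $(\Gamma^{-1})^\sharp$ and $B^\sharp$ are nonsingular and totally nonnegative. The first has a positive diagonal. The second has positive entries on and next to the diagonal. Their product therefore satisfies the hypotheses of (T4), and $1/\gamma$ is its $(d-q-N)$th largest eigenvalue. Hence

$$S^-(b^\sharp)=S^+(b^\sharp)=d-q-N-1,\qquad\text{so}\qquad S^-(b)=N.$$

Since $b^\sharp=(\Gamma^{-1})^\sharp D^\sharp u^\sharp$, fact (T3) gives $S^-(u^\sharp)\ge d-q-N-1$. Equivalently, $S^+(u)\le q+N$.

On the other hand, $D^T$ is a product of $q$ maps. Each rescales the entries by positive numbers, adds a zero at both ends, and takes differences, up to sign. Each such map raises $S^-$ of a nonzero vector by at least one. By (8.4), $S^-(u)\ge q+N$.

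Thus $S^-(u)=S^+(u)=q+N$. It follows that the end entries of $u$ are nonzero and that each zero entry has nonzero neighbours of opposite signs. So $\xi$ has $q+N$ points. With $\omega(x)=\prod_{t\in\xi}(x-t)$, and after changing the sign of $\phi$ if necessary,

$$\omega(z_i)\phi(z_i)>0\quad\text{for all }z_i\notin\xi.\tag{8.5}$$

*Step 2: the signs of the constrained kernel.* The space $H_\xi=\{g\in H^q:g=0\text{ on }\xi\}$ is a Hilbert space under $|\cdot|_q$, since $\xi$ has at least $q$ points. Let $G$ be its reproducing kernel. We claim that

$$\omega(x)\omega(y)G(x,y)\ge0.\tag{8.6}$$

Only distinct $x,y\notin\xi$ need attention. Use (8.2) with $\tau=\xi\cup\{x,y\}$. The least squared norm in $H_\xi$ with prescribed values at $x$ and $y$ is a quadratic form in those values. Its matrix is the inverse of the $2\times2$ kernel matrix at $(x,y)$. It is also the corresponding principal submatrix of $\Omega$.

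By (T1) and (T2), $\Omega^\sharp$ has nonnegative entries. If $r$ points of $\xi$ lie between $x$ and $y$, then the positions of $x$ and $y$ in $\tau$ differ by $r+1$, so $(-1)^{r+1}\Omega_{xy}\ge0$. Inverting a positive definite $2\times2$ matrix reverses the sign of the off-diagonal entry. Hence $(-1)^rG(x,y)\ge0$, which is (8.6).

*Step 3: the largest eigenvalue.* The supremum of $\|g\|_n^2/|g|_q^2$ over $H_\xi$ is the spectral radius of the matrix $(G(z_i,z_k)w_k)$, indexed by the design points outside $\xi$. Since $\phi\in H_\xi$, equation (2.2) with $g=G(\cdot,z_i)$ gives

$$\sum_kG(z_i,z_k)w_k\phi(z_k)=\gamma\phi(z_i).$$

Conjugate the matrix by the signs of the $\omega(z_i)$. By (8.6) it becomes nonnegative, and by (8.5) the eigenvector becomes strictly positive. The eigenvalue of a strictly positive eigenvector of a nonnegative matrix is the spectral radius. The supremum therefore equals $\gamma$. ∎

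### 8.3. Proofs for Section 4

We say that $g$ is *flat* at $t$ if $g(t)=\dots=g^{(q-1)}(t)=0$. In that case Taylor's formula gives

$$g(x)^2\le|x-t|^{2q-1}\Big|\int_t^x(g^{(q)})^2\Big|.\tag{8.7}$$

*Proof of Lemma 4.1.* Take the points $i/k$, $0\le i\le k$, and the $i/k$-quantiles of $Q_n$, $0<i<k$. There are at most $2k$ of them. The open intervals between them have length and $Q_n$-mass at most $1/k$. If $g$ is flat at all these points, (8.7) gives $\|g\|_n^2\le k^{-2q}|g|_q^2$. Apply (M1). ∎

*Proof of Lemma 4.2.* For each block choose a function whose ratio exceeds $\delta$ and whose $q$th derivative is supported in the convex hull of that block. On each other block this function agrees with an element of $\Pi$. For a linear combination of the chosen functions, bound the squared distance to $\Pi$ from below by the sum of the blockwise squared distances. Then (M2) applies. ∎

*Proof of Lemma 4.3.* Let $\xi=\xi(\delta)$, and let $H_0$ be the space of functions flat at every point of $\xi$. It has codimension at most $r$ and meets $\Pi$ only in zero.

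The $\gamma_j$ are the eigenvalues of the form $g\mapsto\min_{p\in\Pi}\|g-p\|_n^2$ on $(H^q/\Pi,|\cdot|_q)$. By interlacing, $\sum_{j>r}\gamma_j$ is at most the trace of this form on $H_0$. If $(g_k)$ is an orthonormal basis of $H_0$, then (8.7) gives

$$\sum_{j>r}\gamma_j\le\sum_k\|g_k\|_n^2=\int\sup_{g\in H_0,\,|g|_q\le1}g(x)^2\,dQ_n(x)\le\frac1n\sum_{i=1}^n\operatorname{dist}(x_i,\xi)^{2q-1}.$$

Let $a>0$ be the $i$th largest of these $n$ distances. Convolve the indicator of $\{x\in\mathbb R:\operatorname{dist}(x,\xi)\ge a/2\}$ with a fixed smooth density rescaled to have support in $(-a/2,a/2)$. The resulting function $\chi$ vanishes on $\xi$ and equals one at distance at least $a$ from $\xi$. It satisfies $|\chi|_q^2\le C(q+N)a^{1-2q}$.

Proposition 3.1 gives $i/n\le\|\chi\|_n^2\le C\delta(q+N)a^{1-2q}$. Hence $a^{2q-1}\le C\delta(q+N)n/i$. Sum over $i$. ∎

*Proof of Lemma 4.4.* First allow arbitrary real points and positive weights. By (8.4), the $\gamma_j$ are the eigenvalues of $B^{-1}\Gamma$. They do not change when a row of $D$ and the corresponding $M_i$ are multiplied by the same number.

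Start with $q$ points and add one point at a time. To create an eigenvalue near $a$, append a point $x\to\infty$ with weight $ax^{1-2q}/\kappa$, where $\kappa=1/[(2q-1)\{(q-1)!\}^2]$. Multiply the new row of $D$ by $x^{1/2}$.

This row has entries $O(x^{-1/2})$ at the old points and $x^{1/2-q}\{1+o(1)\}$ at $x$. Its kernel $M$ is $O(x^{-1/2})$ on the old range. Between the old range and $x$ it equals $x^{1/2-q}(x-t)^{q-1}\{1+o(1)\}/(q-1)!$. Therefore

$$\Gamma\to\operatorname{diag}(\Gamma_{\rm old},\kappa),\qquad B\to\operatorname{diag}(B_{\rm old},\kappa/a).$$

The spectrum converges to the old spectrum together with $a$.

After $M$ steps, map the points affinely into $[0,1]$ and normalize the weights. This multiplies all eigenvalues by one constant. Finally, approximate the weights by rationals, which are realized by replicated design points. ∎

### 8.4. Proofs for Section 5

*Proof of Theorem 5.1.* Consider the splines in $\mathcal S(2q,\underline t)$ that are $\langle\cdot,\cdot\rangle_n$-orthogonal to $\Pi$. Choose a basis $\psi_1,\dots,\psi_{K-q}$ of this space that is orthonormal for $|\cdot|_q$ and orthogonal for $\langle\cdot,\cdot\rangle_n$. Order it so that $\beta_k=\|\psi_k\|_n^2$ is nonincreasing. Then $T_{\underline t}=\sum_k\psi_k\otimes\psi_k$, and Lemma 3.1 gives $\beta_k\le\gamma_k$.

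The solution of (2.1) is the least squares polynomial plus

$$\sum_k\frac{n^{-1}\sum_iy_i\psi_k(x_i)}{\beta_k+\lambda}\,\psi_k.\tag{8.8}$$

The smoother $A$ is thus the identity on $\Pi$ and equals $T_{\underline t}(T_{\underline t}+\lambda)^{-1}$ on $\mathcal V_0$. This proves the variance bound in (5.1).

The maximum squared bias is $L^2\lambda^2\|(T_{\underline t}+\lambda)^{-1}T(T_{\underline t}+\lambda)^{-1}\|$. Since $T\le T_{\underline t}+\delta I$, it is at most

$$L^2\sup_{\beta\ge0}\frac{\lambda^2(\beta+\delta)}{(\beta+\lambda)^2}=L^2\Phi(\lambda,\delta).$$

The supremum is attained at $\beta=(\lambda-2\delta)_+$.

For (5.2), use the identity

$$(T_{\underline t}+\lambda)^{-1}=\{I+(T_{\underline t}+\lambda)^{-1}(T-T_{\underline t})\}(T+\lambda)^{-1}.$$

By Lemma 3.1, the norm of the bias is at most $1+\delta/\lambda$ times that of $\hat f_S$. The variance is no larger, because $\beta_k\le\gamma_k$. ∎

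*Proof of Theorem 5.2.* Fix $\delta>0$ and let $N=N(\delta)$. By Proposition 3.1, the knots of $\hat f_\delta$ satisfy $\delta(\underline t)\le\delta$ and $K-q\le N+2q$. We have $\Phi(5\delta/2,\delta)=25\delta/24$. In (5.1), at most $2q$ terms have $j>N$, and each of them is at most $(2/7)^2$. Hence

$$\mathcal R(\hat f_\delta)\le U(\delta).$$

Each term with $j\le N$ exceeds $(2/7)^2$, so also

$$v(N+2q)\le\tfrac{49}4U(\delta),\qquad L^2\delta\le U(\delta).\tag{8.9}$$

Let $\delta_1=\max\{\delta_0,v/(4L^2)\}$. Average $U(u\delta_1)$ over $u$ uniform on $[1.1,1.9]$. All these arguments are admissible in the definition of $\delta^*$, and the mean of $u$ is $3/2$. Lemma A.1 with $t=\gamma_j/\delta_1$ gives

$$U(\delta^*)\le\frac{25}{16}L^2\delta_1+\frac{57}{49}qv+\frac85v\sum_j\big(1-\sqrt{\delta_1/\gamma_j}\big)_+^2.$$

Now use $\delta_1\ge\delta_0$ in the sum and $L^2\delta_1\le L^2\delta_0+qv/4$ in the first term. Since

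$$\frac{25}{16}<\frac85\qquad\text{and}\qquad\frac{25}{64}+\frac{57}{49}<\frac85,$$

we obtain $U(\delta^*)\le\frac85P(\delta_0)$. Lemma 2.1 gives $\frac85R_{\rm lin}\le2R^*$. The bound on $K_0\le q+N(\delta^*)$ follows from (8.9). ∎

For the next proofs, note that $\gamma_j>4\delta_0$ implies $1-\sqrt{\delta_0/\gamma_j}>1/2$. Therefore

$$4L^2\delta_0+v\{4q+N(4\delta_0)\}\le4R_{\rm lin}.\tag{8.10}$$

*Proof of Theorem 5.3.* Let $\delta=4\delta_0$ and $N=N(\delta)$. Going from left to right, split the design into blocks $B_1,\dots,B_r$, each as long as possible subject to $\gamma(B_k)\le\delta$.

For $k<r$, adding the next design point to $B_k$ makes its constant exceed $\delta$. The enlarged blocks with odd $k$ are disjoint. Lemma 4.2 gives $r\le2N+1$.

Place $m$ distinct knots in each gap between blocks. The $m$ corresponding truncated powers span all polynomials of degree less than $m$ to the right of the gap. On the design, the spline space therefore consists of all blockwise polynomials of degree less than $m$. By (8.1) and (8.10), projection onto it has maximum risk at most

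$$L^2\delta+vm(2N+1)<8mR_{\rm lin}.$$

As $\lambda\downarrow0$, the penalized smoother preserves $\Pi$ and converges to this projection. Since $\mathcal F$ is bounded modulo $\Pi$, the maximum risk converges too. ∎

### 8.5. Proofs for Section 6

*Proof of Theorem 6.1.* Apply Lemma 4.4 with $a_j=(M+1-j)/M$, and choose $\sigma$ so that $v=bL^2/M$.

A projection whose range does not contain $\Pi$ has infinite maximum risk. Otherwise let its rank be $q+k$. Some nonzero element of $\operatorname{span}(\phi_1,\dots,\phi_{k+1})$ is orthogonal to its range when $k<M$. For all $k\le M$, the maximum risk is thus at least

$$L^2\gamma_{k+1}+kv\ge(1-\epsilon)bL^2.$$

On the other hand, let $u=3/7$. As $M\to\infty$ and $\epsilon\to0$,

$$\frac{P(bu^2)}{bL^2}\to u^2+\int_{u^2}^1\Big(1-\frac u{\sqrt t}\Big)^2dt=\frac{1+18\log(7/3)}{49}<0.332.$$

Since $0.332<1/3$, the result follows. ∎

*Proof of Theorem 6.2.* By (8.1),

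$$\mathcal R(\hat f_S)=L^2\max_j\frac{\lambda^2\gamma_j}{(\gamma_j+\lambda)^2}+v\Big\{q+\sum_j\Big(\frac{\gamma_j}{\gamma_j+\lambda}\Big)^2\Big\}.\tag{8.11}$$

(a) Let $\delta=4\delta_0$, $N=N(\delta)$, $r=q(q+N)$ and $b=(1+\log n)^{1/3}$. Take $\lambda=b\delta$. Since $\gamma_j\le\delta$ for $j>r$, Lemma 4.3 gives

$$\mathcal R(\hat f_S)\le\frac{L^2\lambda}4+v\Big\{q+r+\frac\delta{\lambda^2}\sum_{j>r}\gamma_j\Big\}\le Cb\{L^2\delta+v(q+N)\}.$$

Conclude by (8.10) and Lemma 2.1.

(b) Let $M=\lfloor(\log n)/(4q)\rfloor$ and $b=\lceil M^{1/3}\rceil$. For $0\le k\le M$, put $2^{k(2q-1)}$ observations at $2^{-k}$. Multiply these counts by $b$ for $k\le q$. For large $n$ the total is at most $n$, and we put the remaining observations at zero.

If $g$ is flat at zero, then $|g(x)|\le x^{q-1}\int_0^x|g^{(q)}|$. Extend $g^{(q)}$ by zero beyond 1. Hardy's inequality gives

$$\sum_k2^{k(2q-1)}g(2^{-k})^2\le\sum_k2^k\Big(\int_0^{2^{-k}}|g^{(q)}|\Big)^2\le2\int_0^2\Big(\frac1x\int_0^x|g^{(q)}|\Big)^2dx\le8|g|_q^2.$$

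Subtracting the Taylor polynomial at zero from a general $g$, we get $\gamma_1\le8b/n$. Requiring also that $g(2^{-k})=0$ for $k\le q$ and applying (M1), we get $N(8/n)\le2q+1$. Hence $R^*\le P(8/n)=O(1/n)$.

Divide the points $2^{-k}$ into consecutive blocks of size $q+1$, starting from $k=0$. By scaling, the first block has $\gamma(B)=c_qb/n$ and every other full block has $\gamma(B)=c_q/n$, for some $c_q>0$. By Lemma 4.2, $\gamma_1\ge cb/n$, and at least $cM$ eigenvalues are at least $c/n$.

If $\lambda\ge b/n$, the first term of (8.11) is at least $cL^2b/n$. If $\lambda<b/n$, the second term is at least $cvM/b^2\ge c\sigma^2b/n$. Since $b\asymp(\log n)^{1/3}$, the claim follows. ∎

### 8.6. Proof for Section 7

*Proof of Theorem 7.1.* Suppose that $\epsilon<1$ and $\eta\ge0$ satisfy

$$\big|\|g\|_n^2-\|g\|_Q^2\big|\le\epsilon\|g\|_Q^2+\eta|g|_q^2,\qquad g\in H^q.\tag{8.12}$$

Put $\zeta=\eta/\delta^*$ and $U=U(\delta^*)$.

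*Upper bound.* Let $f\in\mathcal F$. The mean $\bar f=\mathbb E\hat f^*$ minimizes $\|f-s\|_n^2+\lambda|s|_q^2$ over the spline space. Compare it with the interpolant in (8.3). Since $\lambda\ge\delta^*$, this gives $|\bar f|_q\le L$. By (8.8) and (8.9),

$$\mathbb E|\hat f^*-\bar f|_q^2=v\sum_k\frac{\beta_k}{(\beta_k+\lambda)^2}\le\frac{v\{N(\delta^*)+2q\}}{4\lambda}\le\frac{2U}{\delta^*}.$$

Thus $\mathbb E|\hat f^*-f|_q^2\le4L^2+2U/\delta^*\le6U/\delta^*$. By (8.12) and Theorem 5.2,

$$\mathcal R_Q(\hat f^*)\le\frac{1+6\zeta}{1-\epsilon}\,2R^*.$$

*Lower bound.* The image of $\mathcal F$ in $L_2(Q)$ is closed and convex, being the sum of a finite-dimensional space and a compact convex set. Projecting an estimator onto it does not increase the loss. We may therefore assume $\tilde f\in\mathcal F$, so that $|\tilde f-f|_q\le2L$. Then (8.12) gives $R^*\le(1+\epsilon)R_Q^*+4\eta L^2$. Since $\eta L^2\le\zeta U\le2\zeta R^*$,

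$$R_Q^*\ge\frac{1-8\zeta}{1+\epsilon}R^*.$$

It remains to verify (8.12) with $\epsilon\to0$ and $\zeta\to0$. In the rest of this proof, constants may depend on $Q$, $\sigma$ and $L$.

(a) Let $h=n^{-1/(2q+1)}$ and $\Delta=\sup|Q_n-Q|$. Integration by parts bounds the left side of (8.12) by $2\Delta\|g\|_{L_2}\|g'\|_{L_2}$. The interpolation inequality $\|g'\|_{L_2}\le C(h^{-1}\|g\|_{L_2}+h^{q-1}|g|_q)$ then gives (8.12) with $\epsilon=C\Delta/h\to0$ and $\eta=\epsilon h^{2q}$.

By Remark 5.2, some knot interval has length at least $ch$. A smooth bump $g$ supported in it has $\|g\|_Q^2\ge ch^{2q}|g|_q^2$. By (8.12),

$$\delta^*\ge\delta(\underline t)\ge c(1-\epsilon)h^{2q}-\eta.$$

Hence $\zeta\to0$.

(b) With probability tending to one, $d>q$. Because $\|\cdot\|_Q$ is a norm on $\Pi$, Taylor's formula gives $\|g'\|_{L_2}^2\le C(\|g\|_Q^2+|g|_q^2)$. Lemma A.2 therefore yields (8.12) with $\epsilon=o_P(1)$ and $\eta=o_P(1/n)$. Since $\delta^*\ge\sigma^2/(4nL^2)$, we have $\zeta=o_P(1)$. ∎

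## Appendix A: Technical lemmas

### A.1. Total positivity

A matrix is totally nonnegative (TN) if all its minors are nonnegative. Write $A^\sharp=((-1)^{i+j}A_{ij})$ and $u^\sharp=((-1)^iu_i)$, so that $(AB)^\sharp=A^\sharp B^\sharp$ and $(Au)^\sharp=A^\sharp u^\sharp$.

For a nonzero $u\in\mathbb R^k$, let $S^-(u)$ be the number of sign changes after deleting zeros. Let $S^+(u)$ be the largest number obtainable by assigning signs to the zeros. Then $S^+(u)+S^-(u^\sharp)=k-1$.

We use the following classical facts [12, 16].

- **(T1)** Products and transposes of TN matrices are TN. If $A$ is nonsingular and TN, then $(A^{-1})^\sharp$ is TN.
- **(T2)** In (8.2), $\Gamma$ and $(-1)^qD^\sharp$ are TN. The first statement follows from total positivity of B-splines [8] and the composition formula. The second holds because $(-1)^qD^\sharp$ is a product of nonnegative bidiagonal matrices.
- **(T3)** If $A$ is TN, then $S^-(Au)\le S^-(u)$.
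- **(T4)** (Gantmacher–Krein.) A nonsingular TN matrix with positive entries next to the diagonal has distinct positive eigenvalues. An eigenvector for the $j$th largest has $S^-=S^+=j-1$.

### A.2. An averaging inequality

**Lemma A.1.** *For every $t>0$,*

$$J(t):=\frac1{0.8}\int_{1.1}^{1.9}1_{\{u<t\}}\Big(\frac t{t+2.5u}\Big)^2du\le\frac85(1-t^{-1/2})_+^2.$$

*Proof.* We have $J(t)=0$ for $t\le1.1$.

For $1.1\le t\le1.9$, integration gives $J(t)=t(t-1.1)/\{2.8(t+2.75)\}$. Also $(1-t^{-1/2})^2\ge(t-1)^2/\{2t(t+1)\}$. It therefore suffices to show that

$$2.24(t-1)^2(t+2.75)-t^2(t+1)(t-1.1)\ge0.$$

With $y=t-1$, the left side is $y^2F(y)$, where

$$F(y)=0.2(1/y-3.75)^2+0.9875-1.66y-y^2.$$

For $y\le0.4$, we have $F(y)\ge0.9875-0.824>0$. On $[0.4,0.9]$, $F''(y)=1.2y^{-4}-3y^{-3}-2<0$, and $F(0.9)>0.07$. By concavity, $F>0$ there too.

For $t\ge1.9$, put $s=t^{-1/2}\le0.726$. Then

$$J(t)=\frac1{(1+2.75s^2)(1+4.75s^2)}\le\frac1{(1+3.6s^2)^2}.$$

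It suffices to show $(1-s)(1+3.6s^2)\ge0.791$, since $0.791^2>5/8$. For $s\le1/3$, the left side is at least $1-s+2.4s^2>0.89$. On $[1/3,0.726]$ it is concave, and its value at $0.726$ exceeds $0.793$. ∎

### A.3. Equivalence of norms for any design distribution

**Lemma A.2.** *Let $x_1,\dots,x_n$ be independent draws from any distribution $Q$ on $[0,1]$. Put $\|g\|_*^2=\|g\|_Q^2+n^{-1}\|g'\|_{L_2}^2$. Then*

$$\sup_{0\ne g\in H^1}\frac{\big|\|g\|_n^2-\|g\|_Q^2\big|}{\|g\|_*^2}=o_P(1).$$

*Proof.* Let $k$ be the reproducing kernel of $(H^1,\|\cdot\|_*)$. Write $k_x=k(\cdot,x)$, $\kappa(x)=k(x,x)$ and $\alpha=\kappa/n$.

Let $I$ be an interval containing $x$. Averaging $g(x)^2\le2g(y)^2+2|I|\|g'\|_{L_2}^2$ over $y\in I$ with respect to $Q$ gives

$$\alpha(x)\le2\max\{1/(nQ(I)),\,|I|\}.$$

For $0<u\le1$, partition $[0,1]$ into $\lceil2/u\rceil\le3/u$ equal intervals. If $\alpha(x)>u$, then the interval containing $x$ has mass less than $2/(nu)$. Therefore $Q\{\alpha>u\}\le6/(nu^2)$.

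For fixed $u$ and large $n$, every interval of the partition with mass less than $2/(nu)$ has mass zero. So the $Q$-essential supremum $\alpha^*$ of $\alpha$ tends to zero. For large $n$,

$$n\,\mathbb E\alpha^4\le n\,\mathbb E\alpha^3=n\int_0^{\alpha^*}3u^2Q\{\alpha>u\}\,du\le18\alpha^*\to0.\tag{A.1}$$

The supremum in the lemma is the operator norm of $Z=n^{-1}\sum_iY_i$, where $Y_i=k_{x_i}\otimes k_{x_i}-\mathbb E(k_{x_i}\otimes k_{x_i})$. Expand the fourth power, using independence and $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$. This gives

$$\mathbb E\operatorname{tr}Z^4\le n^{-3}\,\mathbb E\operatorname{tr}Y_1^4+3n^{-2}\operatorname{tr}\{(\mathbb EY_1^2)^2\}.$$

The triangle inequality for the Schatten 4-norm gives $\mathbb E\operatorname{tr}Y_1^4\le16\,\mathbb E\kappa^4$. Also $0\le\mathbb EY_1^2\le V:=\mathbb E\{\kappa(x_1)\,k_{x_1}\otimes k_{x_1}\}$, and

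$$\operatorname{tr}V^2=\mathbb E\{\kappa(x_1)\kappa(x_2)k(x_1,x_2)^2\}\le\mathbb E\{\kappa(x_1)^2k(x_1,x_2)^2\}\le\mathbb E\kappa^3.$$

The last step uses $\|k_x\|_Q^2\le\|k_x\|_*^2=\kappa(x)$. Hence $\mathbb E\|Z\|^4\le16n\,\mathbb E\alpha^4+3n\,\mathbb E\alpha^3$, which tends to zero by (A.1). ∎
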